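# A Monotone Operator That Is Not Bregman–Lipschitz for Any Legendre Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the Bregman–Lipschitz-type condition of extragradient algorithms can always be secured, for a continuous monotone problem, by a suitable choice of the Legendre function. In Euclidean space it can for Lipschitz operators and for gradients. We construct a strongly convex–concave function of two real variables whose saddle operator fails the condition for every differentiable convex function, on every open convex set, and for every bifunction representing the operator. The operator can have any prescribed modulus of continuity weaker than Lipschitz, which is sharp. We also show that this failure is generic.

## 1. Introduction

In what follows, $E$ is a real Banach space with dual $E^*$, and $C\subseteq E$ is nonempty and convex. The Euclidean norm is written $|\cdot|$. If $f$ is convex and Gâteaux differentiable at the points of $C$, we put
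$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,$$
$$\Delta_f(x,y)=D_f(x,y)+D_f(y,x)=\langle\nabla f(x)-\nabla f(y),x-y\rangle .$$
A *bifunction* is a map $h:C\times C\to\mathbb R$ with $h(x,x)=0$. It is of *Bregman–Lipschitz type* with respect to $f$ if, for some $c_1,c_2>0$,
$$h(x,z)\le h(x,y)+h(y,z)+c_1D_f(y,x)+c_2D_f(z,y)\qquad(x,y,z\in C).\tag{1.1}$$
The quadratic case goes back to Mastroeni [5]. In 2018, Eskandani, Raeisi and Rassias [2] used (1.1) to obtain the following estimate. Conditions A1–A5 are recalled in Section 2.

**Theorem 1.1** ([2]). *Let $E$ be reflexive, $C$ closed and $f:E\to\mathbb R$ a strongly coercive Legendre function, and let $h$ satisfy A1–A4. For $x\in C$ and $\alpha>0$ put*
$$y=\operatorname*{argmin}_{u\in C}\{\alpha h(x,u)+D_f(u,x)\},\qquad z=\operatorname*{argmin}_{u\in C}\{\alpha h(y,u)+D_f(u,x)\}.\tag{1.2}$$
*If $x^*\in C$ and $h(x^*,\cdot)\ge0$ on $C$, then*
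$$D_f(x^*,z)\le D_f(x^*,x)-(1-\alpha c_1)D_f(y,x)-(1-\alpha c_2)D_f(z,y).$$

For $A:C\to E^*$ and $h_A(x,y)=\langle Ax,y-x\rangle$, condition (1.1) reads
$$\langle Ax-Ay,z-y\rangle\le c_1D_f(y,x)+c_2D_f(z,y).\tag{1.3}$$
This is the *relative Lipschitz* condition of Stonyakin et al. [10] and Cohen, Sidford and Tian [1]. It yields the $O(1/n)$ rate for Nemirovski's mirror prox method [7]. In 2020, Cohen, Sidford and Tian gave two sufficient conditions.

**Theorem 1.2** ([1, Lemmas 1 and 2]). *Inequality (1.3) holds for suitable constants if $A$ is Lipschitz and $f$ is strongly convex. It also holds if $A=\nabla\varphi$, where $\varphi$ is convex and $D_\varphi\le LD_f$ for some $L$.*

Thus in $\mathbb R^d$ every continuous monotone gradient $\nabla\varphi$, however irregular, satisfies (1.3) with the Legendre function $f=\varphi+\frac12|\cdot|^2$.

In 2022, Orouji, Soori, O'Regan and Agarwal [9] built the step (1.2) into a projection algorithm with a general Legendre function. They give a bifunction that satisfies (1.1) for *every* Legendre function. For variational inequalities, however, they fix $f=\frac12\|\cdot\|^2$ and assume Lipschitz continuity. This suggests a question: does every continuous monotone operator satisfy the condition for *some* Legendre function, perhaps after $h_A$ is replaced by another bifunction describing the same problem?

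In this paper we show that the answer is negative, already in the plane. To our knowledge, this is the first example that excludes all functions $f$ at once. The construction superposes small rotations on many scales. Their effect on monotonicity cancels like the steps of a random walk, while the convexity they require of $f$ adds up. Accumulating a small defect over many scales is an idea familiar from Ornstein [8] and McMullen [6]. The proofs below use none of the cited results.

## 2. Preliminaries

The standing assumptions of [2, 9] on a bifunction $h$ are as follows.

- **A1.** $h(x,y)\ge0$ implies $h(y,x)\le0$.
- **A2.** Inequality (1.1) holds.
- **A3.** $h$ is weakly sequentially continuous on $C\times C$.
- **A4.** Each $h(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- **A5.** Each $h(\cdot,y)$ is upper semicontinuous along segments.

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$.

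**Definition 2.1.** A bifunction $h$ *represents* $A:C\to E^*$ if $h$ is continuous, each $h(x,\cdot)$ is convex, and
$$\lim_{\tau\downarrow0}\tau^{-1}h(x,x+\tau(y-x))=\langle Ax,y-x\rangle\qquad(x,y\in C).$$

In that case the equilibrium problem for $h$ is the variational inequality for $A$. If $A$ is continuous, then $h_A$ represents $A$. No monotonicity of $h$ is required.

The next proof uses dyadic subdivision, as in the sewing lemma [3].

**Lemma 2.2.** *Let $U\subseteq\mathbb R^2$ be open and convex. Suppose that $h$ represents a monotone operator $A$ on $U$ and satisfies (1.1) with $c_1=c_2=1$. Then*
$$\langle Ax,y-x\rangle\le h(x,y)\le\langle Ay,y-x\rangle+\Delta_f(x,y)\qquad(x,y\in U).$$

*Proof.* The first inequality follows from the convexity of $h(x,\cdot)$. For the second, put $v=y-x$ and $x_s=x+sv$. If $c$ is the midpoint of $[a,b]$, then (1.1) gives
$$h(a,b)-h(a,c)-h(c,b)\le\Delta_f(a,c)+\Delta_f(c,b)=\tfrac12\Delta_f(a,b).$$
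Over the $2^i$ equal pieces of $[x,y]$, these errors sum to $2^{-i-1}\Delta_f(x,y)$. Hence, for $n$ a power of $2$,
$$h(x,y)\le\sum_{l<n}h(x_{l/n},x_{l/n}+v/n)+\Delta_f(x,y).$$
Fix a small $\tau>0$. For $n\ge1/\tau$, convexity bounds the $l$-th term by $(n\tau)^{-1}h(x_{l/n},x_{l/n}+\tau v)$. Letting $n\to\infty$, we obtain
$$h(x,y)\le\int_0^1\tau^{-1}h(x_s,x_s+\tau v)\,ds+\Delta_f(x,y).$$
As $\tau\downarrow0$, the integrand decreases to $\langle Ax_s,v\rangle\le\langle Ay,v\rangle$. Monotone convergence finishes the proof. ∎

**Lemma 2.3.** *Let $f$ be convex and differentiable on a nonempty open convex set $U\subseteq\mathbb R^2$. There are $x_0\in U$ and $R>0$ such that $|\nabla f(x)-\nabla f(x_0)|\le R|x-x_0|$ for all $x$ near $x_0$.*

*Proof.* Take a closed ball in $U$ with centre $c$. For large $\lambda$, the function $f-\lambda|\cdot-c|^2$ attains its maximum over the ball at an interior point $x_0$. Then $0\le D_f(x,x_0)\le\lambda|x-x_0|^2$ near $x_0$. For a unit vector $e$ and small $r=|x-x_0|$, convexity gives
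$$r\langle\nabla f(x)-\nabla f(x_0),e\rangle\le D_f(x+re,x_0)-D_f(x,x_0)\le4\lambda r^2.\qquad∎$$

A *word* is a finite sequence $s$ of signs $\pm1$. Its length is $|s|$, and its prefix of length $k$ is $s|k$. Given a positive integer $N$, define numbers $M_{s,t}$ and $\beta_{s,t}$, for words of equal length, by $M_{\emptyset,\emptyset}=0$ and
$$\beta_{s,t}=\begin{cases}1/N,&|M_{s,t}|<1,\\0,&\text{otherwise,}\end{cases}\qquad M_{s\sigma,t\tau}=M_{s,t}+\beta_{s,t}\,\sigma\tau\quad(\sigma,\tau=\pm1).$$

**Lemma 2.4.** *We have $|M_{s,t}|\le1$, $\beta_{s,t}=\beta_{t,s}$ and*
$$\sum_{k<N^2}4^{-k}\sum_{|s|=|t|=k}\beta_{s,t}\ge N/2 .$$

*Proof.* The first two assertions are immediate. For independent uniform signs, $M_k=M_{s|k,t|k}$ is a simple random walk with step $1/N$, stopped at $\pm1$. Put $m=N^2$, $\pi_k=\mathbb P(|M_k|<1)$ and $T=\sum_{k<m}\pi_k$. Then $T/m=\mathbb E M_m^2\ge1-\pi_m$. Also $T/m\ge\pi_m$, because $\pi_k$ is nonincreasing. So $T\ge m/2$, and the sum in question equals $T/N$. ∎

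## 3. Main results

**Theorem 3.1.** *Let $\omega$ be a modulus with $\omega(r)/r\to\infty$ as $r\downarrow0$. There are $C^1$ functions $F:\mathbb R\to\mathbb R$ and $\Psi:\mathbb R^2\to\mathbb R$ such that, for $0\le\varepsilon\le1$,*
$$g(x)=F(x_1)+F(x_2),\qquad\Phi_\varepsilon(x)=F(x_1)-F(x_2)+\varepsilon\Psi(x),\qquad A_\varepsilon=(\partial_1\Phi_\varepsilon,-\partial_2\Phi_\varepsilon)$$
*have the following properties.*

*(i) $A_\varepsilon-\mathrm{Id}$ is monotone, and $|A_\varepsilon x-A_\varepsilon y|\le6|x-y|+\omega(|x-y|)$. In particular, $\Phi_\varepsilon$ is strongly convex–concave, and $g$ is a strongly convex Legendre function with gradient $A_0$.*

*(ii) $(1-\varepsilon)\Delta_g(x,y)\le\langle A_\varepsilon x-A_\varepsilon y,x-y\rangle\le(1+\varepsilon)\Delta_g(x,y)$ for all $x,y$.*

*(iii) Let $\varepsilon>0$, let $U\subseteq\mathbb R^2$ be nonempty, open and convex, and let $f$ be any differentiable convex function on $U$. Then no bifunction representing $A_\varepsilon$ on $U$ satisfies (1.1), whatever the constants.*

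Note that $A_0$ satisfies (1.3) with $f=g$. By (ii), every $A_\varepsilon$ still satisfies the case $z=x$ of (1.3) with this $f$. So the obstruction involves all three points.

*Proof.* The argument has five steps.

**Step 1: We define a linear test functional $\Lambda_N$.**

Fix an integer $N\ge10$ and put
$$m=N^2,\qquad\delta=1/m,\qquad r_k=\tfrac12\delta^{3k+1},\qquad S=[-\tfrac12,\tfrac12]^2 .$$
Let $c_\emptyset=0$ and $c_{s\pm}=c_s\pm r_{|s|}$. For $|s|=k\le m$, let
$$J_s=[c_s-2r_k,c_s+2r_k]\subset I_s=[c_s-mr_k,c_s+mr_k].$$
Thus $I_\emptyset=[-\frac12,\frac12]$. For $k<m$, the intervals $I_{s-}$ and $I_{s+}$ have half-length $\delta^2r_k$ and lie in $J_s$. They are separated by the gap
$$U_s=\{u:|u-c_s|<(1-\delta^2)r_k\}.$$
Consequently the intervals $I_s$ of any one generation are pairwise disjoint.

Put $\theta=1-2\delta^2$. For $|s|=|t|=k<m$ and $q=(c_s,c_t)$, the three points
$$x=q+r_k(0,\theta),\qquad w=q+r_k(1-\delta,\theta),\qquad z=q+r_k(\theta,0)\tag{3.1}$$
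lie in $U_s\times U_t$. For a map $A:S\to\mathbb R^2$, define the cyclic sums
$$\Gamma_{s,t}(A)=\frac{\langle Ax,z-x\rangle+\langle Az,w-z\rangle+\langle Aw,x-w\rangle}{r_k},$$
and let
$$\Lambda_N(A)=\sum_{k<m}2^{-k}\sum_{|s|=|t|=k}\Gamma_{s,t}(A).$$
Since $\Gamma_{s,t}$ vanishes on constants, $|\Gamma_{s,t}(A)|\le3r_k\operatorname{Lip}A$. Also $3\sum_k2^kr_k\le1$. Hence, for some $b_N\ge1$ depending only on $N$,
$$|\Lambda_N(A)|\le\operatorname{Lip}A,\qquad|\Lambda_N(A)|\le b_N\sup_S|A|.\tag{3.2}$$

**Step 2: We show that (1.1) bounds $\Lambda_N$ independently of $N$.**

For a map $v=(v_1,v_2)$ and a set $Q$, put $W_v(Q)=\operatorname{osc}_Qv_1+\operatorname{osc}_Qv_2$. Let $A$ be continuous and monotone on an open convex neighbourhood of $S$. Suppose that $h$ represents $A$ there and satisfies (1.1) with $c_1=c_2=1$. We claim that, with an absolute constant $K$,
$$\Lambda_N(A)\le K\big(W_{\nabla f}(S)+W_A(S)\big).\tag{3.3}$$

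The map $p=\nabla f$ is continuous and monotone. Write $W(Q)=W_p(Q)+W_A(Q)$. Fix $|s|=|t|=k<m$, and let
$$Q=J_s\times J_t,\qquad Q_{\sigma\tau}=J_{s\sigma}\times J_{t\tau},\qquad W=W(Q).$$
We change variables by $u\mapsto q+r_ku$ and divide $f$ and $h$ by $r_k$. This preserves the values of $p$, $A$ and $\Gamma_{s,t}(A)$, so we may assume that $q=0$ and $r_k=1$. Then $Q=[-2,2]^2$ and $Q_{\sigma\tau}\subset(\sigma,\tau)+[-\delta^2,\delta^2]^2$.

For $v\in\{p,A\}$ and $a,b\in Q$, monotonicity gives
$$b_1-a_1\ge\delta/2,\quad|b_2-a_2|\le3\delta^2\quad\Longrightarrow\quad v_1(b)\ge v_1(a)-6\delta W.\tag{3.4}$$
The same holds with the coordinates exchanged. Consider the eight numbers
$$\min_{Q_{+\tau}}v_1-\max_{Q_{-\tau}}v_1,\qquad\min_{Q_{\sigma+}}v_2-\max_{Q_{\sigma-}}v_2\qquad(v\in\{p,A\},\ \sigma,\tau=\pm).$$
By (3.4), each is at least $-6\delta W$. Adding to one of them the oscillations of the same component on its two squares gives at most the oscillation of that component on $Q$. So the sum of the eight numbers and $\sum_{\sigma,\tau}W(Q_{\sigma\tau})$ is at most $2W$. Singling out
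$$\gamma_1=\min_{Q_{++}}p_1-\max_{Q_{-+}}p_1,\qquad\gamma_2=\min_{Q_{++}}p_2-\max_{Q_{+-}}p_2,$$
we obtain
$$\sum_{\sigma,\tau}W(Q_{\sigma\tau})\le(2+48\delta)W,\qquad\sum_{\sigma,\tau}W(Q_{\sigma\tau})+\gamma_1+\gamma_2\le(2+36\delta)W.\tag{3.5}$$

Let $x,w,z$ be as in (3.1), and let $y$ minimize $p_2$ on $Q_{++}$. Use (3.4) to compare $w$ with the points of $Q_{++}$, $x$ with those of $Q_{-+}$, and $z$ with those of $Q_{+-}$. This gives
$$\Delta_f(x,w)\le p_1(w)-p_1(x)\le\gamma_1+12\delta W,$$
$$\Delta_f(y,z)\le p_2(y)-p_2(z)+\delta W\le\gamma_2+7\delta W.$$
Both coordinates of $y-w$ are at most $2\delta$ in absolute value. Hence
$$\Delta_f(w,y)\le2\delta W,\qquad\langle Ay-Az,y-w\rangle\le2\delta W,$$
$$D_f(y,x)-D_f(w,x)\le\langle p(y)-p(x),y-w\rangle\le2\delta W.$$

Applying (1.1) to $(x,y,z)$ and then to $(x,w,y)$, we get
$$h(x,z)\le h(x,w)+h(w,y)+h(y,z)+D_f(w,x)+D_f(y,w)+D_f(y,x)+D_f(z,y).$$
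By Lemma 2.2, we bound $h(x,z)$ from below and the other three values of $h$ from above. With $D_f\le\Delta_f$ and the preceding estimates, this yields
$$\begin{aligned}\Gamma_{s,t}(A)&\le\langle Ay-Az,y-w\rangle+3\Delta_f(x,w)+2\Delta_f(w,y)+2\Delta_f(y,z)+2\delta W\\&\le3\big(\Delta_f(x,w)+\Delta_f(y,z)\big)+8\delta W\\&\le3(\gamma_1+\gamma_2)+65\delta W.\end{aligned}$$
Together with (3.5), we conclude that
$$\sum_{\sigma,\tau}W(Q_{\sigma\tau})+\tfrac13\Gamma_{s,t}(A)\le(2+58\delta)W(Q).\tag{3.6}$$

Now return to the original variables and put $V_k=2^{-k}\sum_{|s|=|t|=k}W(J_s\times J_t)$. By (3.5), $V_k\le(1+24\delta)^kV_0\le e^{24}V_0$ for $k\le m$. By (3.6),
$$\tfrac16\,2^{-k}\sum_{|s|=|t|=k}\Gamma_{s,t}(A)\le V_k-V_{k+1}+29\delta V_k .$$
Summing over $k<m$ proves (3.3) with $K=6(1+29e^{24})$.

**Step 3: We construct monotone operators, uniformly bounded on $S$, on which $\Lambda_N$ is large.**

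For $|s|=m$, let $\rho_s$ be the uniform probability density on $I_s$. For $|s|<m$, let $\rho_s=\frac12(\rho_{s-}+\rho_{s+})$. Each $\rho_s$ is supported in $I_s$ and has mean $c_s$. Write $\rho=\rho_\emptyset$.

For $|s|=k<m$, let $\psi_s$ be the $C^{1,1}$ function determined by
$$r_k\psi_s''=\rho_{s-}-\rho_{s+},\qquad\psi_s(u)=(u-c_s)/r_k\quad(u\in U_s).$$
It is nondecreasing. Since $\rho_{s\pm}$ has mean $c_s\pm r_k$, it equals $-1$ to the left of $I_{s-}$ and $1$ to the right of $I_{s+}$.

Choose an even, piecewise quadratic $C^1$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-2,2]$, vanishes outside $(-m,m)$, and satisfies $|\chi''|\le4/(m-2)^2$. Put $\phi_s(u)=\psi_s(u)\chi((u-c_s)/r_k)$. Then $\phi_s$ is supported in $I_s$, $|\phi_s|\le1$, and
$$|\phi_s-\sigma|\le\delta^2\ \text{ on }I_{s\sigma},\qquad r_k\phi_s''=\rho_{s-}-\rho_{s+}+e_s.\tag{3.7}$$
Here $e_s$ vanishes outside $I_s\setminus J_s$, and $\int|e_s|\le8/(m-2)$. Define
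$$\Psi_N(x)=-\sum_{k<m}2^{-k}r_k\sum_{|s|=|t|=k}\beta_{s,t}\,\phi_s(x_1)\phi_t(x_2),$$
$$\mu=4\rho+\frac1N\sum_{k<m}2^{-k}\sum_{|s|=k}|e_s|.$$
Then $a_N:=\int\mu\le4+\frac{8m}{N(m-2)}\le5$. We claim that, almost everywhere,
$$|\partial_1^2\Psi_N(x)|\le\mu(x_1),\qquad|\partial_2^2\Psi_N(x)|\le\mu(x_2).\tag{3.8}$$

By symmetry it suffices to prove the first inequality. In each generation at most one $\phi_t(x_2)$ is nonzero. So the terms containing $e_s$ contribute at most $\mu(x_1)-4\rho(x_1)$ in absolute value.

The remaining terms vanish unless $x_2\in I_\emptyset$ and $x_1\in I_s$ for some word $s$ of length $m$. In that case let $t$ be the longest word with $l:=|t|<m$ and $x_2\in I_t$. The remaining terms add up to
$$2\rho(x_1)\sum_{k=0}^{l}\beta_{s|k,t|k}\,s_{k+1}\,\phi_{t|k}(x_2).$$
By (3.7), the last sum differs from
$$M_{s|l,t}=\sum_{k<l}\beta_{s|k,t|k}\,s_{k+1}t_{k+1}$$
by at most $(m\delta^2+1)/N\le1$. Since $|M_{s|l,t}|\le1$, the sum has absolute value at most $2$. This proves (3.8).

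Extend $\mu$ from $I_\emptyset$ and $\Psi_N$ from $S$ periodically, with period $1$ in each variable. Let $F_N''=\mu$ and $F_N(0)=F_N'(0)=0$. For $|\varepsilon|\le1$, put
$$G_{N,\varepsilon}(x)=\big(F_N'(x_1)+\varepsilon\,\partial_1\Psi_N(x),\ F_N'(x_2)-\varepsilon\,\partial_2\Psi_N(x)\big).$$
This map is Lipschitz. The symmetric part of its Jacobian is diagonal, and it is nonnegative by (3.8). Hence $G_{N,\varepsilon}$ is monotone.

We have $|F_N'(u)-a_Nu|\le5$. Integrating (3.8) from the boundary of $S$ gives $|\partial_i\Psi_N|\le5$. Therefore
$$G_{N,\varepsilon}=a_N\mathrm{Id}+P_{N,\varepsilon},\qquad|P_{N,\varepsilon}|\le15,\qquad\operatorname{Lip}P_{N,\varepsilon}\le\ell_N,\qquad W_{G_{N,\varepsilon}}(S)\le30,\tag{3.9}$$
where $P_{N,\varepsilon}$ is $\mathbb Z^2$-periodic and $\ell_N$ does not depend on $\varepsilon$.

Next, fix $|s|=|t|=k<m$. On $U_s$ we have $\mu=0$, and $\phi_{s'}=0$ unless $s'$ is a prefix of $s$. For a prefix $s'$, the function $\phi_{s'}$ is affine and nondecreasing on $U_s$, and $\phi_s$ has slope $1/r_k$. The same statements hold for $t$. Thus on $U_s\times U_t$,
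$$G_{N,\varepsilon}(x)=\text{constant}+\varepsilon\kappa\,(-x_2,x_1)\quad\text{with}\quad\kappa\ge2^{-k}\beta_{s,t}/r_k .$$
Substituting the points (3.1), we find for $\varepsilon\ge0$ that
$$\Gamma_{s,t}(G_{N,\varepsilon})=\varepsilon\kappa r_k(1-\delta)\theta\ge\tfrac12\varepsilon\,2^{-k}\beta_{s,t}.$$
By Lemma 2.4,
$$\Lambda_N(G_{N,\varepsilon})\ge\varepsilon N/4\qquad(0\le\varepsilon\le1).\tag{3.10}$$

**Step 4: We define $F$ and $\Psi$, and prove (i) and (ii).**

For $j=1,2,\dots$, put $L_j=6+\sum_{i<j}\ell_{N_i}$ and choose an integer $N_j\ge2^jjL_j$. Then choose an integer $n_j\ge j$ so large that
$$\min\{\ell_{N_j}r,\ 30/n_j\}\le\omega(r)\quad(r\ge0),\qquad n_j\ge15\,n_ib_{N_i}\quad(i<j).\tag{3.11}$$
The first requirement can be met because $\omega(r)/r\to\infty$ as $r\downarrow0$. Define
$$F(u)=\frac{u^2}2+\sum_j\frac{F_{N_j}(n_ju)}{2^jn_j^2},\qquad\Psi(x)=\sum_j\frac{\Psi_{N_j}(n_jx)}{2^jn_j^2}.$$
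Both series converge locally uniformly together with their first derivatives. With $a=1+\sum_j2^{-j}a_{N_j}\le6$, we have
$$A_\varepsilon x=x+\sum_j\frac{G_{N_j,\varepsilon}(n_jx)}{2^jn_j}=ax+\sum_j\frac{P_{N_j,\varepsilon}(n_jx)}{2^jn_j}.\tag{3.12}$$
The first expression shows that $A_\varepsilon-\mathrm{Id}$ is monotone whenever $|\varepsilon|\le1$. The second, with (3.9) and (3.11), gives the continuity estimate in (i). Finally, $A_\varepsilon$ is affine in $\varepsilon$, $A_0=\nabla g$, and $A_1$ and $A_{-1}$ are monotone. This proves (ii).

**Step 5: We prove (iii).**

Suppose that $h$ represents $A_\varepsilon$ on $U$ and satisfies (1.1). After multiplying $f$ by a constant, we may take $c_1=c_2=1$. Let $x_0$ and $R$ be given by Lemma 2.3. Choose $\xi_j\in\mathbb Z^2$ so that the map $T_jx=(\xi_j+x)/n_j$ satisfies $x_0\in T_jS$. For large $j$ we have $T_jS\subset U$, and the rescaled data
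$$A^j=n_jA_\varepsilon\circ T_j,\qquad f^j=n_j^2f\circ T_j,\qquad h^j=n_j^2h(T_j\cdot,T_j\cdot)$$
satisfy the hypotheses of Step 2. Moreover, $W_{\nabla f^j}(S)\le6R$ for large $j$.

By (3.12) and periodicity,
$$A^j=2^{-j}G_{N_j,\varepsilon}+A'+A''.$$
Here $A'$ collects the remaining affine part and the terms with index below $j$, so $\operatorname{Lip}A'\le L_j$. The map $A''$ collects the terms with index above $j$, so $|A''|\le1/b_{N_j}$ by (3.11). From (3.2), (3.9) and (3.10) we get
$$\Lambda_{N_j}(A^j)\ge\tfrac14\varepsilon jL_j-L_j-1,\qquad W_{A^j}(S)\le30+3L_j+4\le9L_j.$$
Insert these bounds in (3.3) and divide by $L_j\ge6$. We obtain
$$\tfrac14\varepsilon j-2\le K(R+9)$$
for all large $j$, which is impossible. ∎

## 4. Applications

We first carry the example to Banach spaces. In particular, A1 and A3–A5 do not imply A2 for any choice of Legendre function, even for monotone bifunctions.

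**Theorem 4.1.** *Let $C$ be a convex subset of a real Banach space $E$ that is not contained in a line. There is a uniformly continuous monotone operator $A:E\to E^*$ such that $h_A$ satisfies A1 and A3–A5, while no bifunction representing $A$ on $C$ satisfies A2 for any convex function that is Gâteaux differentiable at the points of $C$.*

*Proof.* Take affinely independent points $u_0,u_1,u_2\in C$. Choose a bounded linear map $\pi:E\to\mathbb R^2$ with $\pi(u_1-u_0)=(1,0)$ and $\pi(u_2-u_0)=(0,1)$. With $A_1$ from Theorem 3.1, put
$$Au=\pi^*A_1(\pi(u-u_0)).$$
This operator is monotone and uniformly continuous. Since $\pi$ is weak-to-norm continuous, $h_A$ satisfies A1 and A3–A5.

Suppose that $h$ represents $A$ and satisfies A2 for some $f$. Compose $h$ and $f$ with $x\mapsto u_0+x_1(u_1-u_0)+x_2(u_2-u_0)$. On the open standard triangle this gives a bifunction that represents $A_1$ and satisfies (1.1), contrary to Theorem 3.1(iii). ∎

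Next, we determine exactly which moduli of continuity guarantee the condition.

**Theorem 4.2.** *Let $C\subset\mathbb R^d$ be nonempty, compact and convex, and let $\omega$ be a modulus. The following are equivalent.*

*(a) Every monotone $A:C\to\mathbb R^d$ with $|Ax-Ay|\le\omega(|x-y|)$ satisfies (1.3) for some Legendre function and some constants.*

*(b) Either $\dim C\le1$ or $\sup_{r>0}\omega(r)/r<\infty$.*

*Proof.* If $\omega(r)/r$ is bounded, then $A$ is Lipschitz, and Young's inequality gives (1.3) for $f=\frac12|\cdot|^2$.

Suppose that $C\subset u_0+\mathbb Re$ with $|e|=1$. Extend $\tau\mapsto\langle A(u_0+\tau e),e\rangle$ to a continuous nondecreasing function on $\mathbb R$, and let $\eta$ be a primitive of it. For the convex function $\varphi(u)=\eta(\langle u-u_0,e\rangle)$ and $x,y,z\in C$,
$$\langle Ax-Ay,z-y\rangle=D_\varphi(y,x)+D_\varphi(z,y)-D_\varphi(z,x).$$
Hence $f=\varphi+\frac12|\cdot|^2$ satisfies (1.3).

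If (b) fails, concavity gives $\omega(r)/r\to\infty$ as $r\downarrow0$. Use this $\omega$ in the proof of Theorem 4.1. By concavity, $r$ and $\omega(\|\pi\|r)$ are bounded by a constant multiple of $\omega(r)$ for $r\le\operatorname{diam}C$. So a small positive multiple of the resulting operator contradicts (a). ∎

For example, the condition can fail for operators with modulus $r\log(e+1/r)$. These are Hölder continuous on $C$ with every exponent below $1$. Among continuous monotone operators, failure is typical.

**Theorem 4.3.** *Let $d\ge2$, and let $C\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\mathcal M$ be the complete metric space of continuous monotone maps $C\to\mathbb R^d$, with the uniform metric. The operators that have a representing bifunction satisfying (1.1) for some differentiable convex $f$ form a meagre subset of $\mathcal M$.*

*Proof.* After a translation and a dilation, $S\times\{0\}\subset\operatorname{int}C$. Let $\pi$ be the projection onto the first two coordinates, and put $A_\flat(x)=\pi A(x,0)$. By (3.3), each operator in question belongs to one of the closed sets
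$$\mathcal F_n=\{A\in\mathcal M:\Lambda_N(A_\flat)\le n\text{ for all }N\ge10\},\qquad n=1,2,\dots$$
Lipschitz maps are dense in $\mathcal M$: replace $A$ by $A((1-\tau)\,\cdot)$ and mollify. If $A\in\mathcal M$ is Lipschitz, then (3.9) shows that
$$A^{(N)}=A+N^{-1/2}\pi^*G_{N,1}\pi$$
converges to $A$ in $\mathcal M$. By (3.2) and (3.10), $\Lambda_N(A^{(N)}_\flat)\ge\sqrt N/4-\operatorname{Lip}A$. Hence every $\mathcal F_n$ has empty interior. ∎

The analysis of mirror prox needs (1.3) only at the triples produced by (1.2); see [1, Corollary 1]. The last theorem shows that this restriction does not help if one Legendre function is to serve for the equations $Au=b$ with all right-hand sides.

**Theorem 4.4.** *Let $A=A_\varepsilon$ with $0<\varepsilon\le1$. Let $f:\mathbb R^2\to\mathbb R$ be a strongly coercive Legendre function, and let $\alpha>0$. There are $b,x\in\mathbb R^2$ such that the step (1.2), with $C=\mathbb R^2$ and $h=h_{A-b}$, violates the mirror prox estimate*
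$$\alpha\langle Ay-b,y-u\rangle\le D_f(u,x)-D_f(u,z)$$
*for every $u\in\mathbb R^2$.*

*Proof.* By Theorem 3.1(iii), there are $x,y$ for which the convex function
$$H(v)=D_f(y,x)+D_f(v,y)-\alpha\langle Ax-Ay,v-y\rangle$$
takes a negative value. Put $b=Ax+(\nabla f(y)-\nabla f(x))/\alpha$. Starting from $x$, the step (1.2) produces this $y$, and then the point $z$ with $\nabla f(z)=\nabla f(y)+\alpha(Ax-Ay)$. Thus $z$ minimizes $H$, and $H(z)<0$. Expanding the Bregman distances gives
$$D_f(u,x)-D_f(u,z)-\alpha\langle Ay-b,y-u\rangle=H(z)$$
for every $u$. ∎

These results concern condition (1.1) and the one-step estimate derived from it. They do not assert that the iterates diverge, and they do not address the weaker relaxed condition of Jambulapati and Tian [4].

## 5. Numerical Example

The following model of a single generation illustrates the construction. It is not used in the proofs.

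**Example 5.1.** Let $\psi(u)=\max\{-1,\min\{1,u\}\}$ and
$$\Phi(x)=\max\{1,|x_1|\}-\max\{1,|x_2|\}-0.1\,\psi(x_1)\psi(x_2).$$
This function is convex–concave. On $(-1,1)^2$ its saddle operator is the rotation field $0.1(-x_2,x_1)$. At the corners of that square, the saddle subdifferential is a rectangle:

| corner | rectangle | side lengths |
|---|---|---|
| $(1,1)$ | $[-0.1,1]\times[0.1,1]$ | $1.1\times0.9$ |
| $(-1,1)$ | $[-1,-0.1]\times[-0.1,1]$ | $0.9\times1.1$ |
| $(-1,-1)$ | $[-1,0.1]\times[-1,-0.1]$ | $1.1\times0.9$ |
| $(1,-1)$ | $[0.1,1]\times[-1,0.1]$ | $0.9\times1.1$ |

The rotation changes each side length by $\pm0.1$, with mean zero. When the pattern is repeated inside the corners, the normalized side lengths perform a random walk and typically stay positive for about $100$ generations. By (3.6), each of these generations uses up an amount of the oscillation of $\nabla f$ proportional to $0.1$. Replacing $0.1$ by $1/N$ gives $N^2$ generations and a total of order $N$, as in (3.10).
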